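# The price of learning the variance function in Bayesian regression with skewed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Bayesian linear regression with a normal working likelihood and a nonparametric prior on the conditional variance, which is kept in a compact subset of $(0,\infty)$. The true variance is an $\alpha$-Hölder function of $d$ covariates. The standardized errors follow a fixed skewed distribution or its mirror image. The skewness condition covers the Gumbel and skew-normal distributions and densities arbitrarily close to the normal. Posterior contraction rates $r_n\ge n^{-1/2}$ for the coefficients and $\delta_n\ge n^{-\alpha/(2\alpha+d)}$ for the variance, in the empirical $L_2$ norm, are shown to be attainable by some prior if and only if $nr_n\delta_n^{d/\alpha}$ is bounded away from zero. The prior may depend on the sample size and the covariates, and it may link the coefficients to the variance. Thus, for $\alpha<d/2$, no such prior gives both the minimax rate for the variance and the root-$n$ rate for the coefficients. The minimax rate is compatible with a uniform Bernstein–von Mises theorem exactly when $\alpha>d/2$. With symmetric errors there is no trade-off.

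*Keywords:* Bayesian linear regression; Heteroskedasticity; Misspecification; Skewness; Posterior contraction; Lower bounds.

## 1. Introduction

In the regression $Y_i=X_i'\beta_0+\epsilon_i$ with $E(\epsilon_i|X_i)=0$, a convenient Bayesian procedure treats $\epsilon_i$ as $N(0,\sigma^2(X_i))$ and puts a nonparametric prior on $\sigma$. Norets (2015) showed that this procedure can be efficient for $\beta_0$ when the errors are not normal. His Bernstein–von Mises theorem requires the prior to concentrate on functions of smoothness greater than $d/2$, where $d$ is the number of covariates. In his proof the restriction comes from an entropy integral. The estimator of Robinson (1987) is efficient without any smoothness, so one may hope that a better proof or a better prior would remove the restriction at no cost.

This paper shows that there is a cost and finds its exact order. Let $\sigma_0^2$ be $\alpha$-Hölder, and let the standardized errors have a fixed skewed distribution (Assumption 1 below) or its mirror image. Consider all priors that keep $\sigma$ between two fixed positive bounds. Rates $r_n\ge n^{-1/2}$ for $\beta$ and $\delta_n\ge n^{-\alpha/(2\alpha+d)}$ for $\sigma$, in the empirical $L_2$ norm, can be attained together if and only if

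$$
r_n\,\delta_n^{d/\alpha}\gtrsim 1/n. \tag{1}
$$

For example, take four covariates and a Lipschitz variance. A posterior that learns the variance at the minimax rate $n^{-1/6}$ cannot learn the coefficients faster than $n^{-1/3}$. A posterior that learns the coefficients at rate $n^{-1/2}$ cannot learn the variance faster than $n^{-1/8}$. The data impose no such choice, since least squares is root-$n$ consistent however the variance is estimated. The choice is imposed by Bayesian updating with the normal likelihood.

A heuristic explains the exponent. Accuracy $\delta_n$ requires fitting about $K=\delta_n^{-d/\alpha}$ local variances. Under skewness each local variance is correlated with the local average of the errors, and weighting by the fitted variances produces a bias of order $K/n$. This effect is well known for particular estimators. See Carroll and Cline (1988) on weights estimated by replication, and Newey and Smith (2004) on estimated weighting matrices. The difficulty is to show that no prior avoids it. A prior may be discrete, may have no recognizable dimension, or may tie $\sigma$ to $\beta$ in an attempt to cancel the bias.

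Later positive results for this model include Jeong and Ghosal (2021), who allow sparse coefficients and assume normal errors and a smooth variance. Known failures of semiparametric posteriors mostly concern specified families of priors. Examples are in Castillo (2012), Rivoirard and Rousseau (2012), Castillo and Rousseau (2015), Finocchio and Schmidt-Hieber (2020), and Rosa (2026).

Closest in spirit are Bickel and Ritov (2003) and Ritov et al. (2014). They show that a rate-optimal estimate of a function cannot be plugged into all members of a large class of functionals. The latter paper also argues that, in correctly specified models, a prior can in principle serve a global loss and a single functional together. Under the misspecification considered here, one finite-dimensional parameter already creates a conflict for every prior. Derumigny and Schmidt-Hieber (2023) prove unavoidable trade-offs of a different kind, between bias and variance. To my knowledge, neither (1) nor another lower bound of this type over all priors is available for this model.

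Sections 2 and 3 set up the data generating process (DGP) and the model. Section 4 states the main results. Section 5 gives examples of error distributions and a prior that attains the bound. Section 6 concludes, and Section 7 contains the proofs.

## 2. Data generating process

The covariates $X_i$ are iid on $\mathcal X=[0,1]^d$, with a fixed density bounded away from zero and infinity. The responses are

$$
Y_i=X_i'\beta_0+s\,\sigma_0(X_i)\eta_i,\qquad s\in\{-1,1\}.
$$

The $\eta_i$ are iid and independent of the covariates. Their density $f$ is fixed and has mean zero, variance one and finite moments of all orders. The sign $s$ determines the direction of the skewness. Write $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_n)$.

Fix $\alpha>0$ and $0<\underline\sigma<\overline\sigma<\infty$, and let $\underline\alpha=\lceil\alpha\rceil-1$. Let $C^\alpha$ be the Banach space of functions on $\mathcal X$ whose derivatives of order $\underline\alpha$ are Hölder continuous with exponent $\alpha-\underline\alpha$. The pair $(\beta_0,\sigma_0^2)$ belongs to a bounded set $\Theta\subset\mathbb R^d\times C^\alpha$ with nonempty interior. On $\Theta$, the values of $\sigma_0$ stay in a fixed compact subset of $(\underline\sigma,\overline\sigma)$. Let $\mathcal P$ be the set of DGPs with $(\beta_0,\sigma_0^2)\in\Theta$ and $s=\pm1$.

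To state the skewness condition, let $f_U$ be the density of $U=\eta^2$, and put

$$
g(t)=E(\eta\mid U=t),\qquad \kappa(t)=\frac{E(\eta 1\{U>t\})}{f_U(t)}.
$$

**Assumption 1.** On $(0,\infty)$, the functions $f_U$ and $\kappa$ are positive and $g$ is Lipschitz. The variables $\kappa(U)$ and $U^2/\kappa(U)$ have finite sixth moments.

The substantive requirement is $\kappa>0$: errors that exceed any given threshold in absolute value are positive on average. It implies $E\eta^3=E\kappa(U)>0$.

## 3. Model, prior, and contraction rates

The working likelihood is

$$
p_{\beta,\sigma}(\mathbf Y)=\prod_{i=1}^n\frac1{\sqrt{2\pi}\,\sigma(X_i)}\exp\Big\{-\frac{(Y_i-X_i'\beta)^2}{2\sigma^2(X_i)}\Big\}.
$$

A *prior* $\Pi_n$ is any probability distribution for $\beta\in\mathbb R^d$ and $\sigma:\mathcal X\to[\underline\sigma,\overline\sigma]$. The bounds on $\sigma$ are as in Norets (2015). The prior may depend on $n$ and measurably on $\mathbf X$, and it may be chosen with knowledge of $f$, $\alpha$ and $\Theta$. The posterior is written $\Pi_n(\cdot|\mathbf Y)$, with $\mathbf X$ suppressed.

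Let $\|\cdot\|$ be the Euclidean norm and $\|h\|_n^2=n^{-1}\sum_i h(X_i)^2$. For $P\in\mathcal P$ define

$$
R_n(P;r,\delta)=E_P\,\Pi_n\big(\|\beta-\beta_0\|>r\ \text{ or }\ \|\sigma-\sigma_0\|_n>\delta\ \big|\ \mathbf Y\big).
$$

A sequence of priors *attains the rates* $(r_n,\delta_n)$ at $P$ if

$$
\lim_{M\to\infty}\limsup_{n\to\infty}R_n(P;Mr_n,M\delta_n)=0.
$$

It attains them *uniformly* if the same holds with $\sup_{P\in\mathcal P}R_n$ in place of $R_n$. The usual minimax rate for an $\alpha$-Hölder function is denoted by $\delta_n^*=n^{-\alpha/(2\alpha+d)}$.

Let $\hat\beta_{GLS}$ be the weighted least squares estimator with the true weights $\sigma_0^{-2}(X_i)$, and let $V_0=(E[X_iX_i'\sigma_0^{-2}(X_i)])^{-1}$. The uniform version of the Bernstein–von Mises property in Norets (2015) is

$$
\sup_{P\in\mathcal P}E_P\,d_{TV}\Big(\Pi_n\big[\sqrt n(\beta-\hat\beta_{GLS})\in\cdot\mid\mathbf Y\big],\,N(0,V_0)\Big)\to0. \tag{2}
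$$

## 4. Lower bound and attainable rates

**Theorem 1.** *Under Assumption 1 there is $c\in(0,1]$ with the following property. If $\delta_n\ge\delta_n^*$ and $\sqrt n\,\delta_n^{d/\alpha}\to0$, then*

$$
\liminf_{n\to\infty}\ \inf_{\Pi_n}\ \sup_{P\in\mathcal P}\ R_n\Big(P;\ \frac{c}{n\delta_n^{d/\alpha}},\ \delta_n\Big)\ge\frac14.
$$

*The same holds along any subsequence.*

The next theorem shows that this bound is sharp. It also shows that the bound cannot be escaped by asking for rates only at each fixed DGP.

**Theorem 2.** *Let Assumption 1 hold, $r_n\ge n^{-1/2}$, and $\delta_n^*\le\delta_n\to0$. The following are equivalent.*

*(a) Some sequence of priors attains $(r_n,\delta_n)$ at every $P\in\mathcal P$.*

*(b) Some sequence of priors attains $(r_n,\delta_n)$ uniformly.*

*(c) $\liminf_n nr_n\delta_n^{d/\alpha}>0$.*

For $\alpha<d/2$, the frontier of attainable pairs runs from

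$$
\big(n^{-2\alpha/(2\alpha+d)},\ n^{-\alpha/(2\alpha+d)}\big)\qquad\text{to}\qquad\big(n^{-1/2},\ n^{-\alpha/(2d)}\big).
$$

At the second endpoint the posterior of $\beta$ has the right rate, but it cannot satisfy (2).

**Theorem 3.** *Let Assumption 1 hold and $\delta_n^*\le\delta_n\to0$. A sequence of priors that satisfies (2) and attains $(n^{-1/2},\delta_n)$ uniformly exists if and only if $\sqrt n\,\delta_n^{d/\alpha}\to\infty$. For $\delta_n=\delta_n^*$, such a sequence exists if and only if $\alpha>d/2$.*

The lower bounds rest on a property shared by all priors: the log integrated likelihood is convex in the squared errors. If the posterior follows $\sigma_0$ in $K$ directions, this function must have total curvature of order at least $K$. Skewness turns the curvature into a shift of order at least $K$ in the score for $\beta$. A comparison of the sample with its reflection then shows that no prior can offset the shift for both values of $s$.

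The link between curvature and covariance is the one behind the degrees of freedom formula of Stein (1981). The averaging over variance functions resembles the proof of the van Trees inequality (Gill and Levit, 1995).

## 5. Examples

### 5.1. Error distributions

Let $\phi$ be the standard normal density. For $0<\gamma<1$ define

$$
f_\gamma(u)=\phi(u)\{1+\gamma h(u)\},\qquad h(u)=\frac{u^3}{(1+u^2)^{3/2}}-\frac{3u}{(1+u^2)^{5/2}}.
$$

The function $h$ is odd and $|h|\le1$. Hence $|f_\gamma/\phi-1|\le\gamma$, and $\eta^2$ is exactly chi-squared under $f_\gamma$.

**Proposition 1.** *Assumption 1 holds for every $f_\gamma$, for the standardized Gumbel distribution, and for every standardized skew-normal distribution with positive shape parameter.*

### 5.2. Piecewise polynomial prior

Divide $\mathcal X$ into $K=J^d$ equal cubes. Let $\mathcal W_K$ be the set of functions with values in $[\overline\sigma^{-2},\underline\sigma^{-2}]$ that are polynomials of degree at most $\underline\alpha$ on each cube. This is a compact convex set of dimension proportional to $K$. Give the precision $\sigma^{-2}$ the uniform distribution on $\mathcal W_K$, and let $\beta\sim N(0,I)$ independently.

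**Proposition 2.** *Let $f$ be as in Section 2, not necessarily skewed, and let $K\to\infty$ and $K/n\to0$.*

*(i) This prior attains $\big(n^{-1/2}+K/n,\ K^{-\alpha/d}+\sqrt{K/n}\big)$ uniformly.*

*(ii) If $K=o(\sqrt n)$, then (2) holds.*

*(iii) If $f$ is symmetric and $K\asymp n^{d/(2\alpha+d)}$, then (2) holds for every $\alpha>0$.*

By (ii), efficiency for $\beta$ is available at any smoothness if a slower rate for $\sigma$ is accepted. By (i) and (iii), nothing has to be given up under normal errors. Thus an arbitrarily small fixed perturbation, from $\phi$ to $f_\gamma$, changes the attainable exponents when $\alpha<d/2$.

### 5.3. Integrated loss

The empirical norm is the relevant one for priors that depend on $\mathbf X$, because the likelihood involves $\sigma$ only at the observed covariates. There is also a version for the integrated norm $\|h\|_2=(Eh(X_i)^2)^{1/2}$.

**Proposition 3.** *Let $f=f_\gamma$, and restrict the infimum in Theorem 1 to priors that do not depend on $\mathbf X$. Then Theorem 1 holds with $\|\cdot\|_2$ in place of $\|\cdot\|_n$.*

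## 6. Conclusion

Under the skewness condition of Section 2, $d/2$ is the exact smoothness threshold for a normal-likelihood posterior to be, uniformly, both efficient for the coefficients and rate optimal for the variance. Below the threshold, the attainable rates are given by (1).

The results retain fixed bounds on $\sigma$, and they require the prior to work for both directions of skewness. Within that setting, a better choice of prior cannot deliver both optimal rates. One has to change the likelihood or use separate procedures for the two parameters.

## 7. Proofs

Write $v=\sigma^2$ and $w=\sigma^{-2}$, with matching subscripts. Distances between $\sigma$'s, $v$'s and $w$'s agree up to constant factors. A function is identified with its vector of values $w_i=w(X_i)$, so that $\|w\|^2=n\|w\|_n^2$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or the prior. Put $U_i=\eta_i^2$. Since all moments are finite,

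$$
E\max_{i\le n}U_i^2=O(n^\iota)\quad\text{for every }\iota>0. \tag{3}
$$

**A family of variance functions.** Fix an interior point $(\beta_*,v_*)$ of $\Theta$. Divide $D=[1/2,1]^d$ into $K=J^d$ equal cubes $D_k$. Fix a smooth $\psi:[0,1]^d\to[0,1]$ that vanishes near the boundary and equals one on $[1/4,3/4]^d$. Let $\psi_k$ be its rescaled copy on $D_k$. For $\theta\in[-1,1]^K$ set

$$
v_\theta=v_*+\tau\sum_k\theta_k\psi_k,\qquad \tau=c_\psi J^{-\alpha}.
$$

The $C^\alpha$ norm of $v_\theta-v_*$ is at most $Cc_\psi$. Fix $c_\psi\le1$ so small that $(\beta_0,v_\theta)\in\Theta$ for all $\theta$ and all $\beta_0$ near $\beta_*$. The sequence $K$ will satisfy

$$
\liminf K/\sqrt n>0,\qquad K\le n\tau^2. \tag{4}
$$

Then $m=n/K$ and $1/\tau$ grow at least as fast as a positive power of $n$. Define

$$
\bar r=\frac{K\log n}{n},\qquad \rho=\sqrt\tau,\qquad \mathcal N=\{\|\beta-\beta_*\|\le\bar r,\ \|w-w_*\|_n\le\rho\}.
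$$

Draw $\theta$ uniformly from $[-1,1]^K$, independently of the $(X_i,\eta_i)$. Put $\epsilon_i=\sigma_\theta(X_i)\eta_i$, and consider the samples

$$
Y_i=X_i'\beta_0+s\epsilon_i,\qquad s=\pm1,\quad\|\beta_0-\beta_*\|\le\bar r. \tag{5}
$$

For constants $c_0$ and $c_A$ specified in Lemma 1, let

$$
S(w)=\sum_iX_i(w_i-w_{*i})\epsilon_i,\qquad A=\Big\{\max_{j\le d}S_j(w)\le-c_AK\Big\},
$$

$$
B_\theta=\{\|\beta-\beta_*\|\le\bar r,\ \|\sigma-\sigma_\theta\|_n\le c_0\tau\}.
$$

The set $A$ is the same for all samples in (5), and $B_\theta\subset\mathcal N$ for large $n$. The following lemma says that an accurate posterior has a shifted score. It is proved after Lemma 5.

**Lemma 1.** *Under Assumption 1 there are $c_0\in(0,1]$ and $c_A>0$ such that the following holds for all $K$ satisfying (4) and all priors. Let*

$$
q=\limsup_n\sup_\theta E\big[\Pi_n(B_\theta^c|\mathbf Y)\mid\theta\big],
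$$

*computed with $\beta_0=\beta_*$ and $s=1$. There are sets $\mathcal G_n$ of pairs $(\mathbf X,\theta)$ such that $\liminf\Pr(\mathcal G_n)\ge1-2q$ and*

$$
E\big[\Pi_n(\mathcal N\setminus A|\mathbf Y)\mid\mathbf X,\theta\big]\to0
$$

*uniformly over $\mathcal G_n$ and over $(s,\beta_0)$ in (5).*

The lemma and the arguments below apply without change along subsequences.

**Proof of Theorem 1.** Let $J$ be the largest integer with $c_0c_\psi J^{-\alpha}\ge\delta_n$. Then $K\asymp\delta_n^{-d/\alpha}$ and $K/\sqrt n\to\infty$. Also $K\le\delta_n^{-d/\alpha}\le n\delta_n^2\le n\tau^2$, so (4) holds. Put $r=c_A\underline\sigma^2K/(8dn)$. It suffices to rule out priors for which, along a subsequence,

$$
\sup_PR_n(P;r,\delta_n)\to q'<1/4.
$$

For such priors, $q\le q'$ in Lemma 1.

Let $\mathbf 1=(1,\dots,1)'$ and $\beta^\pm=\beta_*\pm2r\mathbf 1$. Couple two samples by

$$
Y_i^\pm=X_i'\beta^\pm\pm\epsilon_i=X_i'\beta_*\pm e_i,\qquad e_i=\epsilon_i+2rX_i'\mathbf 1.
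$$

For large $n$, both have the form (5) and, given $\theta$, distributions in $\mathcal P$. They are reflections of each other, so

$$
\log\frac{p_{\beta,\sigma}(\mathbf Y^+)}{p_{\beta,\sigma}(\mathbf Y^-)}=2(\beta-\beta_*)'\sum_iX_iw_ie_i. \tag{6}
$$

On $A$, for every $j$,

$$
\sum_iX_{ij}w_ie_i\le-c_AK+\sum_iX_{ij}w_{*i}\epsilon_i+\frac{2rdn}{\underline\sigma^2}=-\frac34c_AK+O_P(\sqrt n).
$$

The last term does not involve $w$. With probability tending to one, these sums are therefore at most $-c_AK/2$ throughout $A$.

Let $E^\pm=\{\|\beta-\beta^\pm\|\le r,\ \|\sigma-\sigma_\theta\|_n\le\delta_n\}$. These sets lie in $\mathcal N$ for large $n$. All coordinates of $\beta-\beta_*$ are at least $r$ on $E^+$ and at most $-r$ on $E^-$. Hence (6) is at most $-c_AKr$ on $E^+\cap A$ and at least $c_AKr$ on $E^-\cap A$. Exchanging the two samples leaves the product of the normalizing constants unchanged, so

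$$
\Pi_n(E^+\cap A|\mathbf Y^+)\,\Pi_n(E^-\cap A|\mathbf Y^-)\le e^{-2c_AKr}\,\Pi_n(E^+\cap A|\mathbf Y^-)\,\Pi_n(E^-\cap A|\mathbf Y^+).
$$

The right side tends to zero because $Kr\asymp K^2/n\to\infty$. Use Lemma 1 and the inequality $x+y\le1+xy$ for $x,y\in[0,1]$. On $\mathcal G_n$ they give

$$
\Pi_n(E^+|\mathbf Y^+)+\Pi_n(E^-|\mathbf Y^-)\le1+o_P(1).
$$

Taking expectations of the two complementary probabilities yields $2q'\ge1-2q\ge1-2q'$. This contradicts $q'<1/4$. □

**Proof of Theorem 2.** Under (c), apply Proposition 2(i) with $J=\lceil\delta_n^{-1/\alpha}\rceil$. Then $K/n\le Cr_n$ and $\sqrt{K/n}\le C\delta_n$, which gives (b). Clearly (b) implies (a).

The remaining implication uses a category argument, a device applied to posteriors by Freedman (1965). Assume (a). For an integer $M$, let $\Theta_M$ consist of the interior points of $\Theta$ at which

$$
R_n(P;Mr_n,M\delta_n)\le1/5\quad\text{for all }n\ge M\text{ and both signs }s.
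$$

These sets cover the interior of $\Theta$.

Each $\Theta_M$ is relatively closed. Indeed, for fixed $(X_i,\eta_i)_{i\le n}$, the likelihood is bounded and continuous in $(\beta_0,v_0)$. The normalizing constant is then positive and continuous. The event defining $R_n$ is given by strict inequalities, so Fatou's lemma shows that $R_n$ is lower semicontinuous in $(\beta_0,v_0)$.

By Baire's theorem, some $\Theta_M$ contains a ball. If (c) fails, then $nr_n\delta_n^{d/\alpha}\to0$ along a subsequence, and so does $\sqrt n\delta_n^{d/\alpha}$. Apply Theorem 1 with this ball in place of $\Theta$ and $M\delta_n$ in place of $\delta_n$. Eventually $Mr_n\le c/\{n(M\delta_n)^{d/\alpha}\}$, and we obtain $1/5\ge1/4$, a contradiction. □

**Proof of Theorem 3.** Sufficiency follows from Proposition 2(i)–(ii) with $J=\lceil\delta_n^{-1/\alpha}\rceil$.

For necessity, suppose that such priors exist and that $\sqrt n\delta_n^{d/\alpha}$ is bounded along a subsequence. Fix $M\ge1$ with $\limsup_n\sup_PR_n(P;Mn^{-1/2},M\delta_n)\le1/4$. Choose $J$ as in the proof of Theorem 1, with $M\delta_n$ in place of $\delta_n$. Then (4) holds and $\sqrt n\,\bar r\to\infty$. Thus $q\le1/4$ and $\liminf\Pr(\mathcal G_n)\ge1/2$.

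Take $Y_i^\pm=X_i'\beta_*\pm\epsilon_i$. Since $\delta_n\le\tau=o(\rho)$, uniform contraction gives $\Pi_n(\mathcal N|\mathbf Y^\pm)\to1$ in probability. By Lemma 1, $\Pi_n(A^c|\mathbf Y^\pm)=o_P(1)$ on $\mathcal G_n$. Put

$$
z=\sqrt n(\beta-\beta_*),\qquad\xi=n^{-1/2}\sum_iX_iw_{*i}\epsilon_i=O_P(1),\qquad V=(E[X_iX_i'w_*(X_i)])^{-1}.
$$

Because $v_\theta\to v_*$ uniformly, (2) shows that the posterior of $z$ given $\mathbf Y^\pm$ is within $o_P(1)$ of $N(\pm V\xi,V)$ in total variation.

Define $d\mu^\pm=e^{\mp z'\xi}\,d\Pi_n(\cdot|\mathbf Y^\pm)$ and $A^\pm=A\cap\{\pm z\in[1,2]^d\}$. We have

$$
e^{\mp z'\xi}\,dN(\pm V\xi,V)=e^{-\xi'V\xi/2}\,dN(0,V).
$$

On $\mathcal G_n$, each of the four numbers $\mu^\pm(A^+)$ and $\mu^\pm(A^-)$ therefore equals

$$
e^{-\xi'V\xi/2}\,N(0,V)([1,2]^d)+o_P(1).
$$

The leading term is bounded away from zero in probability. On the other hand, (6) with $e_i=\epsilon_i$ shows that $d\mu^+/d\mu^-$ is proportional to $\exp\{2z'S(w)/\sqrt n\}$. Hence

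$$
\mu^+(A^+)\,\mu^-(A^-)\le e^{-4c_AK/\sqrt n}\,\mu^-(A^+)\,\mu^+(A^-).
$$

The two conclusions are incompatible with $\liminf K/\sqrt n>0$. □

**Notation for Lemmas 2–5.** Assumption 1 and (4) are in force. Call $\mathbf X$ *regular* if, for every $k$, at most $Cm$ covariates lie in $D_k$ and at least $cm$ satisfy $\psi_k(X_i)=1$. For suitable constants, binomial tail bounds show that $\mathbf X$ is regular with probability tending to one.

In Lemmas 2–5, probabilities are conditional on $\theta$ and on a regular $\mathbf X$ with $\Pi_n(\mathcal N)>0$. All remainders are uniform in $\mathbf X$, $\theta$, the prior, and $(s,\beta_0)$ in (5).

For $T\in\mathbb R^n$ define

$$
F(T)=\log\int_{\mathcal N}\exp\Big\{\frac12\sum_i\log w_i-\frac12\sum_i(w_i-w_{*i})T_i\Big\}\,d\Pi_n.
$$

Let $Q_T$ be the probability measure on $\mathcal N$ obtained by normalizing this integral. The gradient and Hessian of $F$ are the mean and covariance of $(w_*-w)/2$ under $Q_T$. So $F$ is convex, $\|\nabla F\|\le\sqrt n\rho$, and $0\le F_{ii}\le C$, where subscripts on $F$ denote partial derivatives.

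Since $|g(t)|\le\sqrt t$ and $g$ is Lipschitz, $|g(t)|\le\mathrm{Lip}(g)\,t$. Put $a_0=1/(2\,\mathrm{Lip}(g))$. For $a\in[0,a_0]^n$ define

$$
T_i(a,\theta)=v_{\theta i}\{U_i-a_ig(U_i)\},\qquad\Psi(a,\theta)=EF(T(a,\theta)).
$$

Thus $T_i(0,\theta)=\epsilon_i^2$. The derivative bounds on $F$ justify differentiating $\Psi$ twice under the expectation.

Let $t_0=a_0\underline\sigma/(2\overline\sigma)$. For $0\le t\le t_0$, let $\Psi_t(\theta)$ be $\Psi(a,\theta)$ at $a_i=t1\{X_i\in D\}$. Finally, set

$$
G(\theta)=\Psi_0(\theta)-\Psi_{t_0}(\theta),\qquad H(\theta)=\Psi_0(\theta)-\Psi_0(\theta/2),\qquad\bar\Psi=\frac1{t_0}\int_0^{t_0}\Psi_t\,dt.
$$

The plan is to show that accuracy makes $H$ large, that large $H$ forces large $G$ for most $\theta$, and that large $G$ shifts the score.

**Lemma 2.** *(i) Uniformly in $a$, $F(T(a,\theta))=\Psi(a,\theta)+o_P(K)$.*

*(ii) The posterior conditioned on $\mathcal N$ has a density with respect to $Q_{T(0,\theta)}$ whose logarithm is $o_P(K)$ uniformly on $\mathcal N$.*

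**Proof.** (i) Let $T^{(i)}$ be $T=T(a,\theta)$ with its $i$th coordinate replaced by an independent copy $T_i'$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that

$$
\mathrm{Var}\,F(T)\le\sum_iE\{F(T)-F(T^{(i)})\}_+^2.
$$

By convexity, $F(T)-F(T^{(i)})\le F_i(T)(T_i-T_i')$. So the variance is at most $n\rho^2E\max_i(T_i-T_i')^2$. This is $o(n)$ by (3), and hence $o(K^2)$ by (4).

(ii) With $b_i=X_i'(\beta-\beta_0)$, the density is proportional to $e^L$, where

$$
L=s\sum_iw_ib_i\epsilon_i-\frac12\sum_iw_ib_i^2. \tag{7}
$$

On $\mathcal N$,

$$
|L|\le C\bar r\Big(\Big\|\sum_iX_iw_{*i}\epsilon_i\Big\|+\sqrt n\rho\|\epsilon\|\Big)+Cn\bar r^2=O_P(\bar r\sqrt n+\bar rn\rho+n\bar r^2)=o_P(K).\qquad\square
$$

**Lemma 3.** *(i) $\Psi(a,\theta)$ is nonincreasing in each $a_i$.*

*(ii) Each $\Psi_t$ is convex in $\theta$ and Lipschitz with constant $\Lambda=C\tau\rho\sqrt{nm}$.*

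*(iii) For a constant $C_*$, the Laplacian in $\theta$ satisfies $\Delta\bar\Psi\le C_*m\tau^2G+o(n\tau^2)$.*

**Proof.** For a bounded Lipschitz function $\varphi$, Fubini's theorem and $Eg(U)=0$ give

$$
E[g(U)\varphi(U)]=\int_0^\infty\varphi'(t)E[g(U)1\{U>t\}]\,dt=E[\kappa(U)\varphi'(U)].
$$

Apply this identity in the variable $U_i$, and use $|a_ig'|\le1/2$:

$$
-\frac{\partial\Psi}{\partial a_i}=v_{\theta i}E[g(U_i)F_i]=v_{\theta i}^2E[\kappa(U_i)\{1-a_ig'(U_i)\}F_{ii}]\ge cE[\kappa(U_i)F_{ii}]\ge0. \tag{8}
$$

This proves (i).

The vector $T(a,\theta)$ is affine in $\theta$, so $\Psi_t$ is convex. Write $\partial T/\partial\theta_k=\tau y_k$. The vector $y_k$ is supported on $I_k=\{i:X_i\in D_k\}$, and $|y_{ki}|\le2U_i$. For a unit vector $x\in\mathbb R^K$, the disjoint supports give $E\|\sum_kx_ky_k\|^2\le Cm$. Together with $\|\nabla F\|\le\sqrt n\rho$, this proves (ii).

For (iii), put

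$$
\Sigma_k=\sum_{i\in I_k}\frac{U_i^2}{\kappa(U_i)},\qquad\Omega_k=\sum_{i\in I_k}\kappa(U_i)F_{ii}.
$$

The Hessian is positive semidefinite, so $|F_{ij}|\le(F_{ii}F_{jj})^{1/2}$. By the Cauchy–Schwarz inequality,

$$
\frac{\partial^2\Psi_t}{\partial\theta_k^2}=\tau^2E[y_k'\nabla^2F\,y_k]\le4\tau^2E\Big(\sum_{i\in I_k}U_iF_{ii}^{1/2}\Big)^2\le4\tau^2E[\Sigma_k\Omega_k].
$$

Assumption 1 gives $E\Sigma_k\le C_1m$ for a constant $C_1$. It also gives $E(\Sigma_k-E\Sigma_k)^6\le Cm^3$ and $E\Omega_k^2\le Cm^2$. Therefore

$$
E(\Sigma_k-2C_1m)_+^2\le\frac{E(\Sigma_k-E\Sigma_k)^6}{(C_1m)^4}\le\frac Cm,\qquad E[\Sigma_k\Omega_k]\le2C_1m\,E\Omega_k+C\sqrt m.
$$

By (8), $\sum_kE\Omega_k\le-C\,\partial_t\Psi_t$. Summing over $k$ gives

$$
\Delta\Psi_t\le-Cm\tau^2\,\partial_t\Psi_t+Cn\tau^2/\sqrt m.
$$

Averaging over $t\in[0,t_0]$ proves (iii). □

**Lemma 4.** *There are $c_0\in(0,1]$ and $c_H>0$ such that the following holds for large $n$. Suppose that $\|\theta\|^2\ge K/4$, and that $E\,\Pi_n(B_{\theta/2}|\mathbf Y)\ge1/2$ for data generated with $(\beta_*,v_{\theta/2})$ and $s=1$. Then $H(\theta)\ge c_Hn\tau^2$.*

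**Proof.** Let $T=T(0,\theta/2)$, $T'=T(0,\theta)$ and $u=v_{\theta/2}-v_*$. Then $T_i'-T_i=u_iU_i$.

With probability at least $1/4$, the posterior mass of $B_{\theta/2}$ is at least $1/4$. On that event, Lemma 2(ii) gives $\log Q_T(B_{\theta/2})\ge-o_P(K)$. Restricting the integral for $F(T')$ to $B_{\theta/2}$ then yields

$$
F(T')-F(T)\ge-o_P(K)+\frac12\inf_{B_{\theta/2}}\sum_i(w_{*i}-w_i)u_iU_i.
$$

We have $w_*-w_{\theta/2}=u/(v_*v_{\theta/2})$ and $|u_i|\le\tau$. So the infimum is at least

$$
\overline\sigma^{-4}\sum_iu_i^2U_i-Cc_0\tau^2\sqrt n\Big(\sum_iU_i^2\Big)^{1/2}.
$$

Regularity and $\|\theta\|^2\ge K/4$ imply $\sum_iu_i^2\ge cn\tau^2$. By Chebyshev's inequality, the last display is at least $\{c-Cc_0-o_P(1)\}n\tau^2$, where $c$ and $C$ do not depend on $c_0$. Choose $c_0$ so that $Cc_0\le c/2$.

By Lemma 2(i) and $K\le n\tau^2$, we have $F(T')-F(T)=H(\theta)+o_P(n\tau^2)$. Thus $H(\theta)\ge c_Hn\tau^2$ on an event of positive probability. Since $H(\theta)$ is not random, the lemma follows. □

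**Lemma 5.** *There is $c_G>0$ such that the uniform measure of*

$$
\mathcal E=\{\theta\in[-1,1]^K:\ H(\theta)\ge c_Hn\tau^2,\ G(\theta)\le c_GK\}
$$

*tends to zero.*

**Proof.** Take $c_G=\min\{c_H/6,\ c_H/(2C_*)\}$ and assume that $\mathcal E$ is nonempty. Define

$$
\chi(\theta)=\Big(1-\frac{2\Lambda}{c_GK}\,\mathrm{dist}(\theta,\mathcal E)\Big)_+.
$$

Both $G$ and $H$ are $2\Lambda$-Lipschitz. Wherever $\chi>0$, we therefore have $G\le2c_GK$ and $H\ge c_Hn\tau^2-c_GK$.

Lemma 3(i) gives $\Psi_0-G\le\bar\Psi\le\Psi_0$. By convexity and $K\le n\tau^2$, on $\{\chi>0\}$,

$$
\theta'\nabla\bar\Psi(\theta)\ge2\{\bar\Psi(\theta)-\bar\Psi(\theta/2)\}\ge2(H-G)\ge c_Hn\tau^2.
$$

On the same set, Lemma 3(iii) gives $\frac12\Delta\bar\Psi\le\{c_H/2+o(1)\}n\tau^2$.

Now integrate by parts under the uniform distribution on the cube:

$$
\int\chi\,\theta'\nabla\bar\Psi=\sum_k\int\frac{1-\theta_k^2}2\big(\chi\,\partial_k^2\bar\Psi+\partial_k\chi\,\partial_k\bar\Psi\big)\le\frac12\int\chi\,\Delta\bar\Psi+\frac{\Lambda^2}{c_GK}.
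$$

The inequality uses $\partial_k^2\bar\Psi\ge0$ and the two Lipschitz bounds. By (4),

$$
\Lambda^2/K=Cn\tau^2\cdot\rho^2n/K^2=o(n\tau^2).
$$

Hence $\{c_H/2-o(1)\}\int\chi\le o(1)$. Since $\chi=1$ on $\mathcal E$, the lemma follows. □

**Proof of Lemma 1.** Let $\mathcal G_n$ be the set where $\mathbf X$ is regular, $\Pi_n(\mathcal N)>0$, and $G(\theta)>c_GK$.

By Markov's inequality, the posterior condition of Lemma 4 holds on a set of $(\mathbf X,\theta)$ of probability at least $1-2q-o(1)$. That condition implies $\Pi_n(\mathcal N)>0$. Also $\|\theta\|^2/K\to1/3$ in probability. Lemmas 4 and 5 thus give $\liminf\Pr(\mathcal G_n)\ge1-2q$.

Condition on $(\mathbf X,\theta)\in\mathcal G_n$. Split the error as

$$
\epsilon_i=\bar\epsilon_i+\zeta_i,\qquad\bar\epsilon_i=\sigma_\theta(X_i)g(U_i),
$$

and split $S=\bar S+Z$ accordingly. Put $\lambda=a_0\underline\sigma$ and $c_A=c_G/(2\lambda)$. Fix $j\le d$. It suffices to show that the posterior conditioned on $\mathcal N$ gives mass $o_P(1)$ to each of $\{\bar S_j>-2c_AK\}$ and $\{Z_j>c_AK\}$.

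*The first set.* Take $a_i=\lambda X_{ij}/\sigma_\theta(X_i)$. Then $t_01\{X_i\in D\}\le a_i\le a_0$, and $T_i(a,\theta)=\epsilon_i^2-\lambda X_{ij}\bar\epsilon_i$. With $T=T(0,\theta)$, Lemmas 2(i) and 3(i) give

$$
\log\int e^{\lambda\bar S_j/2}\,dQ_T=F(T(a,\theta))-F(T)\le-G(\theta)+o_P(K).
$$

By Markov's inequality,

$$
Q_T(\bar S_j>-2c_AK)\le\exp\{-c_GK/2+o_P(K)\}.
$$

Lemma 2(ii) transfers this bound to the posterior conditioned on $\mathcal N$.

*The second set.* Condition also on $U_1,\dots,U_n$. The $\zeta_i$ are then independent and centered, and $\zeta_i$ ranges over an interval of length $2|\epsilon_i|$. Hoeffding's lemma gives

$$
E\exp\Big(\sum_ix_i\zeta_i\Big)\le\exp\Big(\frac12\sum_ix_i^2\epsilon_i^2\Big)\qquad\text{for all }x\in\mathbb R^n. \tag{9}
$$

By (7), the posterior conditioned on $\mathcal N$ is proportional to $e^{L_\zeta}d\bar Q$. Here $L_\zeta=s\sum_iw_ib_i\zeta_i$, and $\bar Q$ is a probability measure determined by the conditioning variables.

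Put $\nu^2=\sup_{\mathcal N}\sum_iw_i^2b_i^2\epsilon_i^2$. The variable $\int L_\zeta\,d\bar Q$ has second moment at most $\nu^2$. Jensen's inequality therefore gives $\log\int e^{L_\zeta}d\bar Q\ge-O_P(\nu)$. At each point of $\mathcal N$, the Cauchy–Schwarz inequality and (9) give

$$
E\big[1\{Z_j>c_AK\}e^{L_\zeta}\big]\le\exp\Big\{-\frac{c_A^2K^2}{4n\rho^2\max_i\epsilon_i^2}+\nu^2\Big\}.
$$

Integrate over $\bar Q$ and apply Markov's inequality. Since $\nu^2=O_P(n\bar r^2)$ and $n\bar r^2=(K^2/n)\log^2n\to\infty$, the mass of the second set is at most

$$
O_P(1)\exp\Big\{-\frac{K^2}n\Big(\frac{c}{\rho^2\max_i\epsilon_i^2}-O_P(\log^2n)\Big)\Big\}.
$$

This is $o_P(1)$ by (3), (4) and the polynomial decay of $\rho$. □

**Proof of Proposition 1.** Let $k(u)=u^3(1+u^2)^{-3/2}$. Then $(k\phi)'=-uh\phi$, so under $f_\gamma$,

$$
E(\eta1\{|\eta|>u\})=2\gamma k(u)\phi(u).
$$

In particular, $E\eta=0$. Also,

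$$
\kappa(t)=\frac{2\gamma t^2}{(1+t)^{3/2}},\qquad g(t)=\gamma\Big\{\frac{t^2}{(1+t)^{3/2}}-\frac{3t}{(1+t)^{5/2}}\Big\}.
$$

Assumption 1 follows from these formulas.

Rescaling $\eta$ does not affect Assumption 1, so in the other two cases it is enough to center the density. Up to an additive constant, $\log f(u)$ equals $-u-ce^{-u}$ for the Gumbel distribution. For the skew-normal it equals $-(u+\mu)^2/2+\log\Phi(b(u+\mu))$, where $b>0$ and $\Phi$ is the normal distribution function. In both cases $(\log f)'''>0$. For the skew-normal, this is the fact that the normal hazard function has a positive second derivative (Sampford, 1953).

Thus $\ell(u)=\log f(u)-\log f(-u)$ is strictly convex on $(0,\infty)$, with $\ell(0)=0$. Because the mean is zero, $\ell$ takes both signs there. So $\ell'(0)<0$, and $\ell$ changes sign once, from negative to positive. It follows that

$$
\Gamma(u)=\int_u^\infty y\{f(y)-f(-y)\}\,dy
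$$

is positive for $u>0$ and has order $u^3$ at zero.

Now $\kappa(u^2)=2u\Gamma(u)/\{f(u)+f(-u)\}$. It has order $u^4$ at zero. At infinity it has order $u^2$ for the Gumbel and order $u$ for the skew-normal. This gives the moment conditions. Finally, $g(u^2)=u\tanh(\ell(u)/2)$, and

$$
g'(u^2)=\frac{\tanh(\ell(u)/2)}{2u}+\frac{\ell'(u)}{4\cosh^2(\ell(u)/2)}
$$

is bounded in both cases. □

**Proof of Proposition 2.** In this proof $\epsilon_i=Y_i-X_i'\beta_0$, and $(\beta,w)$ is a posterior draw. Stochastic orders refer to the joint law of the data and the draw, uniformly over $\mathcal P$. Products of vectors are taken coordinatewise.

Let $\mathsf P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of values of piecewise polynomials. Its rank is at most $CK$. So $\|\mathsf Px\|=O_P(\sqrt K)$ whenever, given $\mathbf X$, the entries of $x$ are independent and centered with bounded variances.

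*A first bound for $\beta$.* As in Norets (2015), condition on $w$. The posterior of $\beta$ is then $N(\beta_0+\mathbf H_w^{-1}M_w,\mathbf H_w^{-1})$, where

$$
\mathbf H_w=I+\sum_iw_iX_iX_i',\qquad M_w=\sum_iX_iw_i\epsilon_i-\beta_0. \tag{10}
$$

With probability tending to one, $\mathbf H_w\ge cnI$ for all $w$. Since $w=\mathsf Pw$, we have $\|M_w\|=O_P(\sqrt{nK})$. Hence $\|\beta-\beta_0\|=O_P(\sqrt{K/n})$.

*The bound for $w$.* Let $w^\circ$ maximize $\sum_i(\log w_i-w_iv_{0i})$ over $\mathcal W_K$. The shortfall of this criterion from its value at $w_0$ is between two constant multiples of $\|w-w_0\|^2$. For large $K$, the piecewise Taylor approximation of $w_0$ belongs to $\mathcal W_K$. Therefore

$$
\|w^\circ-w_0\|_n\le CK^{-\alpha/d}. \tag{11}
$$

Given $\beta$, the posterior density on $\mathcal W_K$ is proportional to $e^{\ell(w)}$, where

$$
\ell(w)=\frac12\sum_i(\log w_i-w_ie_i^2),\qquad e_i=\epsilon_i-b_i,\qquad b_i=X_i'(\beta-\beta_0).
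$$

The next step is a standard one for log-concave densities; compare Durmus and Moulines (2019). By convexity of $\mathcal W_K$, the vector field $(w-w^\circ)e^{\ell(w)}$ has nonnegative outward flux. The divergence theorem gives

$$
E\Big[\frac12\sum_i(w_i^{-1}-e_i^2)(w_i-w_i^\circ)\ \Big|\ \beta,\mathbf Y,\mathbf X\Big]\ge-\dim\mathcal W_K.
$$

The first-order condition for $w^\circ$ is $\sum_i(1/w_i^\circ-v_{0i})(w_i-w_i^\circ)\le0$. So the sum in the last display is at most

$$
-\underline\sigma^4\|w-w^\circ\|^2+\|\mathsf P(e^2-v_0)\|\,\|w-w^\circ\|.
$$

It follows that

$$
E\big[\|w-w^\circ\|^2\mid\beta,\mathbf Y,\mathbf X\big]\le C\{K+\|\mathsf P(e^2-v_0)\|^2\}.
$$

Write $e^2-v_0=(\epsilon^2-v_0)-2b\epsilon+b^2$. The first bound for $\beta$ gives

$$
\|\mathsf P(e^2-v_0)\|\le(1+\|\beta-\beta_0\|)\,O_P(\sqrt K)+C\sqrt n\,\|\beta-\beta_0\|^2=O_P(\sqrt K).
$$

Thus $\|w-w^\circ\|=O_P(\sqrt K)$. With (11), this is the rate for $\sigma$ in (i).

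*The final bound for $\beta$.* Split $w-w_0=(w-w^\circ)+(w^\circ-w_0)$. The first part lies in the range of $\mathsf P$, and the second depends only on $\mathbf X$. Consequently,

$$
Z(w):=n^{-1/2}\sum_iX_i(w_i-w_{0i})\epsilon_i=O_P(K/\sqrt n+K^{-\alpha/d}).
$$

Inserting this in (10) proves (i).

Also $\mathbf H_w/n=V_0^{-1}+o_P(1)$. Whenever $Z(w)=o_P(1)$, the normal law of $\sqrt n(\beta-\hat\beta_{GLS})$ given $w$ and the data has mean $o_P(1)$ and variance $V_0+o_P(1)$. Convexity and boundedness of the total variation distance then give (2). This proves (ii).

*Symmetric errors.* Let $Q$ be the posterior of $w$ given $\beta=\beta_0$. It depends on the errors only through their absolute values. The marginal posterior of $w$ is proportional to

$$
|\mathbf H_w|^{-1/2}\exp(M_w'\mathbf H_w^{-1}M_w/2)\,dQ.
$$

The determinants differ by bounded factors, and the exponential is at least one. So the density of this posterior with respect to $Q$ is at most $O_P(1)\exp(C\|Z(w)\|^2)$, where the first factor does not involve $w$.

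By (i), the set $\mathcal N_0=\{\|w-w_0\|_n^2\le\delta_n^*\}$ has posterior mass $1-o_P(1)$. Given $\mathbf X$ and the $|\epsilon_i|$, the signs of the errors are independent and uniform. For $w\in\mathcal N_0$, each coordinate of $Z(w)$ is then sub-Gaussian with variance factor $\delta_n^*\max_i\epsilon_i^2=o_P(1)$. Fubini's theorem and Markov's inequality give, for every $x>0$,

$$
\int_{\mathcal N_0}1\{\|Z(w)\|>x\}\,e^{C\|Z(w)\|^2}\,dQ=o_P(1).
$$

Hence $Z(w)=o_P(1)$, which proves (iii). □

**Proof of Proposition 3.** Write $\delta=\delta_n$ and

$$
B=\{\|\beta-\beta_0\|\le\delta^2,\ \|\sigma-\sigma_0\|_2\le\delta\}.
$$

We show that, for a large constant $M$, uniformly over priors and $\mathcal P$,

$$
\Pi_n\big(B\cap\{\|\sigma-\sigma_0\|_n>M\delta\}\mid\mathbf Y\big)=o_P(1). \tag{12}
$$

Since $1/(n\delta^{d/\alpha})\le\delta^2$, the proposition then follows from Theorem 1 applied to $M\delta_n$.

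Assume $\Pi_n(B)>0$, and let $\Pi_B$ be the prior conditioned on $B$. This measure is not random. With probability tending to one, $|\log(p_{\beta,\sigma}/p_{\beta_0,\sigma})|\le Cn\delta^2$ throughout $B$.

Put $\mathcal L(\sigma)=p_{\beta_0,\sigma}/p_{\beta_0,\sigma_0}$. The variable $\int\log\mathcal L\,d\Pi_B$ is a sum of iid terms. Its mean is at least $-Cn\delta^2$ and its variance is at most $Cn\delta^2$. By the inequalities of Jensen and Chebyshev, $\int\mathcal L\,d\Pi_B\ge e^{-Cn\delta^2}$ with probability tending to one.

Under $f_\gamma$ the squared errors have the same law as under normality, so $E[\mathcal L(\sigma)|\mathbf X]=1$. Since $\sigma$ is bounded, on $B$ we have

$$
E\big[\mathcal L(\sigma)1\{\|\sigma-\sigma_0\|_n>M\delta\}\big]\le e^{-M^2n\delta^2}\Big(Ee^{(\sigma-\sigma_0)^2(X_1)}\Big)^n\le e^{-(M^2-C)n\delta^2}.
$$

Integrating over $\Pi_B$ and applying Markov's inequality proves (12) for large $M$. □
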